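\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{problem}{Problem}
\newtheorem*{examA}{Example~A}
\newtheorem*{examB}{Example~B}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Control of fast diffusion by its moving singularity]{Exact control of the one-dimensional fast diffusion equation by its moving singularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the equation $u_t=(u^m)_{xx}$, $0<m<1$, between an insulated wall and a point $\theta(t)$ at which the solution is infinite. The only control is the path $\theta$, which is smooth and advances towards the wall. Initial densities are positive and continuous, with a singularity of order $1/(1-m)$. We prove local exact controllability to every trajectory, in any time. We then consider a trajectory whose singularity reaches the wall at time $T$, along a path $\bar\theta$ with power-type bounds on its derivatives. We prove that all initial densities can be steered exactly onto this trajectory before time $T$ if and only if $\bar\theta$ satisfies an integral test of Kolmogorov--Petrovsky type. For $\bar\theta=(T-t)^\beta$, the condition is $\beta\ge1/2$. The critical case is settled by means of lower and upper controls.
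\end{abstract}

\maketitle

\section{Introduction and preliminaries}

Nonlinear diffusion can sustain a point of infinite density. In the fast diffusion equation $u_t=(u^m)_{xx}$, $0<m<1$, the diffusivity vanishes at such a point. The singularity is therefore not smoothed out, and it can be made to advance along a prescribed path. One may then ask how much of the solution can be dictated by the choice of this path.

Two earlier works lead to this question.
\begin{description}
\item[(a)] Precup, Stan and Du \cite{PSD} control an ordinary differential equation whose singular point depends on the control parameter. They reach one scalar target, by a continuity argument between a lower and an upper solution, and they propose singular partial differential equations as a next step.
\item[(b)] The work they point to is that of Fila, Takahashi and Yanagida \cite{FTY}. It treats the existence, uniqueness and asymptotics of solutions of the above equation on a half-line, for a given path of the singularity. See also \cite{CV,FKTY}.
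\end{description}

Here the path is the control and the whole density is the target. We study
\begin{equation}\label{pb}
\begin{cases}
u_t=(u^m)_{xx}, & 0<x<\theta(t),\quad 0<t<T,\\
u_x(0,t)=0,\quad u(x,t)\to\infty & \text{as } x\uparrow\theta(t),\\
u(\cdot,0)=u_0.
\end{cases}
\end{equation}
Throughout the paper,
\[
\gamma=\frac1{1-m},\qquad \nu=\gamma-1=\frac m{1-m},\qquad s=\min\{\nu,1/2\}.
\]
A \emph{state} is a function $u_0(x)=(\theta_0-x)^{-\gamma}\pi_0(x/\theta_0)$ on $[0,\theta_0)$, where $\theta_0>0$ and $\pi_0\in C[0,1]$ is positive. This is the order of singularity of the travelling waves. States carry the topology of the pairs $(\theta_0,\pi_0)$. A \emph{path} is a positive function $\theta\in C^\infty[0,T)$ with speed $\lambda:=-\theta'>0$. It is \emph{admissible} for $u_0$ if
\[
\theta(0)=\theta_0,\qquad \lambda(0)=\lambda_0:=\nu\,\pi_0(1)^{m-1}.
\]
A solution of \eqref{pb} is required to be positive, continuous up to $t=0$ and smooth for $t>0$, and the limit in \eqref{pb} is locally uniform in $t\in[0,T)$. By Lemma \ref{wp} below, a state and an admissible path determine exactly one solution. We fix one such solution $\bar u$, with path $\bar\theta$, as the target.

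\begin{problem}[control problem]
Given a state $u_0$, find an admissible path $\theta$ and a time $T'<T$ such that
\begin{equation}\label{cc}
\theta(t)=\bar\theta(t)\quad\text{and}\quad u(\cdot,t)=\bar u(\cdot,t)\qquad\text{for all }t\in[T',T).
\end{equation}
\end{problem}

Theorem \ref{local} solves this problem for every target and every $T'\in(0,T)$, provided that $u_0$ is close enough to $\bar u(\cdot,0)$. For arbitrary $u_0$ we assume that the singularity of the target reaches the wall in a regular way:
\begin{itemize}
\item[\textbf{(h1)}] There is $\beta_0>0$ such that $(T-t)|\bar\theta'(t)|\ge\beta_0\bar\theta(t)$ on $[0,T)$.
\item[\textbf{(h2)}] For each $j\ge1$, there is $K_j$ such that $(T-t)^j|\bar\theta^{(j)}(t)|\le K_j\bar\theta(t)$ on $[0,T)$.
\end{itemize}
Our main result, Theorem \ref{main}, states that under (h1) and (h2) the control problem is solvable for \emph{every} state if and only if
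\begin{equation}\label{test}
\int_0^T\exp\Big(-A\,\frac{\bar\theta(t)^2}{T-t}\Big)\frac{dt}{T-t}=\infty\qquad\text{for all }A>0.
\end{equation}
No restriction is placed on $T$, on $m\in(0,1)$ or on the size of the data.

Local exact controllability is known for nondegenerate quasilinear diffusion \cite{Bec} and for the Stefan problem controlled at its fixed end \cite{BFS}. In blow-up control (see \cite{LS} and its references), the singularity is the goal and is not used as the control. Control from a singular endpoint has been obtained for linear equations, by spectral methods in \cite{Gue,Bic}, and by Carleman estimates in \cite{ESV} for inverse-square potentials of strength in $(-3/4,0)$. The coefficients in these three works do not depend on time. The linearization of \eqref{pb} has a time-dependent principal part, and its strength $1/4-\nu^2$ can be any number below $1/4$. We know of no earlier controllability result for \eqref{pb}, even a local one. The integral in \eqref{test} comes from the test of Kolmogorov and Petrovsky for the regularity of a boundary point for the heat equation \cite{Pet,Abd}.

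The proof uses several known ideas. These are Carleman estimates \cite{FI}, iteration over shrinking time intervals \cite{LR,ACU}, concavity of the square root of the pressure (see \cite{DHL} for the porous medium equation), and lower and upper solutions of control problems \cite{PPH,PSD}. Two new estimates connect them. The first bounds the radius of local controllability around a degenerating target (Lemma \ref{radius}). The second shows that, in the degenerate regime, one scalar condition forces two solutions to be very close everywhere (Lemma \ref{decay}).

We extend solutions evenly in $x$. The \emph{pressure} $P=mu^{m-1}$ vanishes at $|x|=\theta(t)$ and satisfies
\[
\mathcal NP:=P_t-PP_{xx}+\gamma P_x^2=0 .
\]
This equation is invariant under the scalings
\begin{equation}\label{scal}
P\mapsto \tau\ell^{-2}P(\ell x,t_0+\tau t),\qquad \ell,\tau>0.
\end{equation}
For a parabola $S=a(t)\,(1-x^2/R(t)^2)$, one has
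\begin{equation}\label{par}
\mathcal NS=\Big(a'+\frac{2a^2}{R^2}\Big)\Big(1-\frac{x^2}{R^2}\Big)+\frac{2ax^2}{R^4}\,(RR'+2\gamma a).
\end{equation}

\begin{examA}
For every $\ell>0$, formula \eqref{par} gives the classical explicit solution
\[
\theta(t)=\ell\,(T-t)^{\frac1{1+m}},\qquad P(x,t)=\frac{1-m}{2(1+m)}\,\frac{\theta(t)^2-x^2}{T-t}.
\]
Its density at the wall solves $v'=v/(a(T-t))$ with $a=1+m$, which is the model equation of \cite{PSD}.
\end{examA}

Section 2 contains the properties of the solutions. Section 3 proves the local result, and Section 4 the global one. We close this section with some notation and two standard tools.

The dependence of constants on a parameter $M\ge2$ will matter. We write $X\lesssim Y$ if $X\le M^CY$. The exponent $C$ may depend on $m$, on the orders of the derivatives involved, and on the exponents in hypotheses of the same form, but not on $M$. The supremum norm is $|\cdot|_\infty$, and $|\cdot|_s$ is the parabolic H\"older norm of $C^{s,s/2}$.

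\begin{theorem}[Comparison principle]\label{comp}
Let $R$ be continuous and positive. Let $P_1,P_2$ be positive and continuous on $\{|x|<R(t),\ t_0\le t\le t_1\}$ and smooth for $t>t_0$, with $\mathcal NP_1\le0\le\mathcal NP_2$. If $P_1\le P_2$ at $t=t_0$ and near the lateral boundary, then $P_1\le P_2$ everywhere.
\end{theorem}

Indeed, by Kato's inequality, $\int(u_2-u_1)_+\,dx$ is nonincreasing for the corresponding densities (see \cite{Vaz}).

\begin{theorem}[Interior estimates]\label{int}
Let $bv_t=v_{rr}+cv_r+f$ in $(-1,1)\times(-1,0]$, with $b>0$ and $b,1/b,|c|\lesssim1$. On a fixed smaller cylinder with the same top, $\|v\|_{C^{1/2,1/4}}\lesssim|v|_\infty+|f|_\infty$. If also $|b|_s,|c|_s\lesssim1$, then $|v_t|+|v_r|+|v_{rr}|\lesssim|v|_\infty+|f|_s$ there. Both estimates hold up to a side on which $v_r=0$.
\end{theorem}

These estimates are classical \cite{LSU}, so we only explain why the constants are polynomial in $M$. For the first, multiply the equation by $\zeta^4v_{rr}/b$, where $\zeta$ is a cutoff function, and interpolate $v_r$ between $v$ and $v_{rr}$. This bounds $v_t$ and $v_{rr}$ in $L^2_{\rm loc}$, and $W_2^{2,1}\subset C^{1/2,1/4}$ in one space dimension. For the second, apply the Schauder estimate on cylinders of size $M^{-C}$, on which $b$ varies by a factor of at most $2$.

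\section{Auxiliary lemmas}

\subsection{Mass variables}

We fix the domain by a compactified form of the usual Lagrangian coordinate \cite{Vaz}. Put
\begin{equation}\label{mass}
y=\int_0^xu\,dx',\qquad r=(1+y)^{-1/(2\nu)},\qquad W=\frac{u^m}{1+y}.
\end{equation}
The singularity is now at $r=0$ and the wall at $r=1$. The inverse transformation is
\begin{equation}\label{inv}
\theta-x=2\nu\int_0^rW^{-1/m}r'\,dr',\qquad P=mr^2W^{-1/\nu}.
\end{equation}
These formulas define a homeomorphism $u_0\mapsto W_0$ from the states onto the positive functions of $C[0,1]$, and $W_0(0)=\lambda_0$. As a function of $(y,t)$, $w=u^m$ satisfies
\begin{equation}\label{lag}
(w^{-1/m})_t=-w_{yy},\qquad w_y=W-\frac{rW_r}{2\nu}=-\gamma P_x .
\end{equation}
We are led to the problem
\begin{equation}\label{W}
b(W)W_t=LW,\qquad W(0,t)=\lambda(t),\qquad W_r(1,t)=2\nu W(1,t),
\end{equation}
where
\[
b(W)=\frac{4\nu^2}mW^{-1-1/m},\qquad L=\partial_r^2+\frac{1-2\nu}r\,\partial_r .
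\]
We call the last condition in \eqref{W} the \emph{wall condition}. Solutions of equations involving $L$ are understood to be continuous on the closed strip, and smooth for $r>0$ after the initial time. Note that
\begin{equation}\label{Lr}
Lr^p=-p(2\nu-p)r^{p-2}.
\end{equation}

The function $\phi=1+r^{4\nu+2}$ satisfies $\phi'(1)>2\nu\phi(1)$, and $L\phi$ is bounded. Dividing by $\phi$, we see that the maximum principle holds for $bD_t=LD+cD$ with the wall condition. If $1/b$, $|c|$ and the length of the time interval $[t_0,t_1]$ are $\lesssim1$, it gives
\begin{equation}\label{mp}
|D|_\infty\le e^{M^C}\big(|D(\cdot,t_0)|_\infty+|D(0,\cdot)|_\infty\big).
\end{equation}
The difference $D=W-\bar W$ of two solutions of \eqref{W} satisfies
\begin{equation}\label{diff}
b(W)D_t=LD-\big(b(W)-b(\bar W)\big)\bar W_t .
\end{equation}
If $1/M\le\bar W\le M$ and $|\bar W_t|\lesssim1$, then \eqref{mp} applies to this difference as long as $|D|\le1/(2M)$.

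\subsection{Properties of the solutions}

In the next two lemmas, $I=[t_0,t_1]$ and $I'=[t_0+\tau,t_1]$, where $1\le1/\tau\lesssim1$.

\begin{lemma}\label{hol}
Let $bV_t=LV+f$ on $[0,1]\times I$, with the wall condition. Assume that $b>0$, that $b$, $1/b$, $|V|$, $|\partial_tV(0,t)|\lesssim1$, and that $|f|\lesssim r^{s-2}$. Then $|V|_s\lesssim1$ on $[0,1]\times I'$. If moreover $|b|_s,|f|_s\lesssim1$, then
\begin{equation}\label{sch}
r|V_r|+r^2|V_{rr}|+r^2|V_t|\lesssim r^s\qquad\text{on }(0,1]\times I'.
\end{equation}
\end{lemma}

\begin{proof}
Fix $t^*\ge t_0+\tau/2$. Put $c=s(2\nu-s)/(2\sup b)$ and $\Psi=A\big(r^s+c(t^*-t)\big)$. By \eqref{Lr},
\[
b\Psi_t-L\Psi\ge\tfrac12As(2\nu-s)r^{s-2}.
\]
For a suitable $A\lesssim1$, the right-hand side is at least $|f|$, and $\Psi\ge|V-V(0,t^*)|$ on the parabolic boundary of $[0,1]\times[t_0,t^*]$. Hence
\begin{equation}\label{bar}
|V(r,t)-V(0,t^*)|\lesssim r^s+t^*-t\qquad(t\le t^*).
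\end{equation}
Rescale the cylinder $(\rho/2,2\rho)\times(t^*-\tau\rho^2/2,t^*]$ to unit size, and apply Theorem \ref{int} to $\rho^{-s}(V-V(0,t^*))$. Near $r=1$, apply it to $r^{-2\nu}V$, which satisfies the Neumann condition. This gives \eqref{sch}. It also gives the H\"older bound for two points lying in one of the smaller cylinders. For other pairs of points, that bound follows from \eqref{bar}.
\end{proof}

\begin{lemma}\label{time}
Let $V$ be as in Lemma \ref{hol}, with $f=0$ and $|\partial_t^jV(0,t)|\lesssim1$ for all $j$. Assume either that $b=b(V)$ and $0<1/V\lesssim1$, or that $|\partial_t^jb|_s\lesssim1$ for all $j$. Then $|\partial_t^jV|_s\lesssim1$ on $[0,1]\times I'$ for all $j$, and \eqref{sch} holds.
\end{lemma}

\begin{proof}
We argue by induction, shortening the time interval slightly at each use of Lemma \ref{hol}. The function $V_j=\partial_t^jV$ satisfies the wall condition and
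\[
b\,\partial_tV_j=LV_j+f_j,\qquad f_j=-\sum_{i=1}^j\binom ji(\partial_t^ib)\,V_{j+1-i}.
\]
In both cases, $f_j$ involves no time derivative of $V$ of order above $j$. Suppose that $|V_i|_s\lesssim1$ for $i\le j$, which is true for $j=0$. Then \eqref{sch} holds for $V_j$, so $|V_{j+1}|\lesssim r^{s-2}$.

Let $\delta_hF=F(t)-F(t-h)$. Suppose that $|\delta_hV_j|\lesssim h^\beta$ for some $\beta\le1$, as is the case for $\beta=s/2$. The function $Z=h^{-\beta}\delta_hV_j$ solves
\[
bZ_t=LZ+h^{-\beta}\big(\delta_hf_j-(\delta_hb)\,V_{j+1}(t-h)\big),
\]
and the last term is $\lesssim r^{s-2}$ in absolute value. By Lemma \ref{hol}, $|Z|_s\lesssim1$ uniformly in $h$, and thus $|\delta_h^2V_j|\lesssim h^{\beta+s/2}$. The usual dyadic summation (cf.\ \cite[Lemma 5.6]{CC}) replaces $\beta$ by $\min\{1,\beta+s/2\}$; here we first lower $\beta$ slightly if $\beta+s/2=1$. After finitely many steps, $\beta=1$. Letting $h\to0$ in the corresponding bound for $Z$ gives $|V_{j+1}|_s\lesssim1$.
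\end{proof}

For the half-line, results related to (a) and (b) below are in \cite{FTY}.

\begin{lemma}\label{wp}
Let $u_0$ be a state and $\theta$ an admissible path.
\begin{itemize}
\item[(a)] Problem \eqref{pb} has a unique solution. It corresponds by \eqref{mass} to the unique positive solution of \eqref{W} with initial value $W_0$.
\item[(b)] As $x\uparrow\theta(t)$, locally uniformly in $t\in(0,T)$,
\[
\Big|\frac{\gamma P}{\theta-x}-\lambda\Big|+|\gamma P_x+\lambda|+|PP_{xx}|=O\big((\theta-x)^{s/2}\big).
\]
\item[(c)] For $0<t_0<t_1<T$, the function $W\in C([0,1]\times[t_0,t_1])$ depends continuously on $W_0\in C[0,1]$ and $\lambda\in C^1[0,t_1]$.
\item[(d)] If two solutions satisfy $P_1\le P_2$ at time $t_0$, and $\theta_1\le\theta_2$ for $t\ge t_0$, then $P_1\le P_2$ for $t\ge t_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $t_1<T$, and let $c,K>0$ be lower and upper bounds for $W_0$ and for $\lambda$ on $[0,t_1]$. Truncate $b$ outside $[c,4K]$. Solve the resulting uniformly parabolic problem on $(\delta,1)$, with the value $\lambda$ at $r=\delta$ and smooth compatible approximations of $W_0$. The solutions lie between $c$ and $Ke^{Ct}\phi$, hence in $[c,4K]$ for a time depending only on $m,c,K$. Interior estimates give a limit along a sequence $\delta\to0$. The standard barriers at $t=0$, $r>0$, and the barriers $\lambda(t^*)\pm(\eta+\Psi)$ at $r=0$, with $\Psi$ as in Lemma \ref{hol} and $\eta>0$ arbitrary, show that the limit takes its data continuously. This solves \eqref{W} for a short time.

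By \eqref{lag} and \eqref{sch}, $w_y\to\lambda(t)$ as $y\to\infty$, locally uniformly for $t>0$. Integrating \eqref{lag}, we get
\begin{equation}\label{len}
\int_0^\infty w^{-1/m}\,dy=\theta(t).
\end{equation}
Thus \eqref{inv} gives a solution of \eqref{pb}. We have $w\ge c(1+y)$ as long as the solution exists. The maximum principle for the equation of $w_y$ bounds $|w_y|$ from any positive time onward. If $w(0,t)$ were unbounded, the integral in \eqref{len} would tend to $0$ along a sequence, by dominated convergence. This is impossible for $t\le t_1$. So $W$ stays bounded, and the solution extends to $[0,t_1]$. Statement (b) follows from \eqref{inv}, \eqref{lag} and \eqref{sch}, since $PP_{xx}$ is a constant multiple of $Wr\,\partial_r(w_y)$.

For two solutions of \eqref{W}, Kato's inequality applied to \eqref{lag} gives
\[
\int_0^\infty|w^{-1/m}-\tilde w^{-1/m}|(t)\,dy\le\int_0^\infty|w^{-1/m}-\tilde w^{-1/m}|(0)\,dy+\int_0^t|\lambda-\tilde\lambda|\,dt'.
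\]
This proves uniqueness for \eqref{W}. Together with Lemma \ref{hol}, it proves continuous dependence in $C[0,1]$ at small positive times. Statement (c) then follows from \eqref{mp}, \eqref{diff} and Lemma \ref{time}.

Finally, write $P_0=(\theta_0-x)p(x)$, and extend $p$ continuously by a constant. Put $P_0^\pm=(\theta_0\pm\delta-x)p(x)$. For the minus sign, correct $p$ very near $\theta_0-\delta$ so that it takes the value $p(\theta_0)$ there. These states tend to $u_0$ as $\delta\to0$, they satisfy $P_0^-\le P_0\le P_0^+$, and the paths $\theta\pm\delta$ are admissible for them on $[0,t_1]$. By Theorem \ref{comp}, the solutions constructed from them enclose any solution of \eqref{pb}. Letting $\delta\to0$ and using (c), we obtain uniqueness for \eqref{pb}. The same approximation of $P_2$ from above proves (d).
\end{proof}

\section{Local controllability}

In Lemmas \ref{carl}--\ref{radius}, $\bar W$ is a solution of \eqref{W} for $|t|\le1/M$, with speed $\bar\lambda$, such that
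\begin{equation}\label{reg}
1/M\le\bar W\le M,\qquad|\bar\lambda^{(j)}|\le M^{C_j}\quad(j\ge1).
\end{equation}
Constants may depend on the sequence $(C_j)$. We put $I=[0,1/M]$ and $b=b(\bar W)$. By Lemma \ref{time},
\begin{equation}\label{breg}
|\partial_t^j\bar W|_s+|\partial_t^jb|_s\lesssim1,\qquad|\bar W_r|+|b_r|\lesssim r^{s-1}\qquad(t\in I).
\end{equation}
Let $J$ be the middle third of $I$. Let $\chi(t)$ be a cutoff function equal to $1$ on $J$, supported in the middle half of $I$, with all derivatives $\lesssim1$. Define
\[
L^*\psi=r^{-2\nu}L(r^{2\nu}\psi)=\psi_{rr}+\frac{1+2\nu}r\,\psi_r .
\]

\subsection{Observation from the singular point}

The important feature of the next estimate is that $\mu$ does not depend on $M$.

\begin{lemma}\label{carl}
Let $\mu=32(1+\nu)^2$ and $0<\rho<1$. If $v$ is smooth on $[0,1]\times J$, vanishes for $r\le\rho$, and satisfies $v_r(1,t)=0$, then
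\[
\min_{t\in J}|v(\cdot,t)|_\infty\le e^{M^C}\rho^{-\mu}\,|bv_t+L^*v|_\infty .
\]
\end{lemma}

\begin{proof}
Put $\ell(t)=\int_0^1\sqrt b\,dr$, $z=\ell^{-1}\int_0^r\sqrt b\,dr'$ and $d\tau=\ell^{-2}dt$. Then
\[
bv_t+L^*v=z_r^2\,(v_\tau+v_{zz}+cv_z),\qquad c=\ell^2z_t+\frac{z_{rr}}{z_r^2}+\frac{1+2\nu}{rz_r}.
\]
By \eqref{breg}, $|c-(1+2\nu)/z|\lesssim z^{s-1}$, so $|c|\le(2+2\nu)/z+M^C$. The quantities $z_r$, $\ell$ and the length of the new time interval $(\tau_0,\tau_1)$ lie between $M^{-C}$ and $M^C$. Define
\[
\Theta=\frac{M^{C'}}{(\tau-\tau_0)(\tau_1-\tau)},\qquad\Phi=-\mu\log z+\Theta\Big(\frac{z^2}2-2z-1\Big),\qquad G=-\Phi_z .
\]
Then $G\ge\mu/z+\Theta$ and $\Phi_{zz}=\mu/z^2+\Theta$. We choose $C'$ so large that
\[
|\Theta'|\le\Theta^2/10,\qquad|\Theta''|\le\Theta^3/10,\qquad4c^2\le\Phi_{zz}.
\]
For $F=e^\Phi v$ we have $e^\Phi(v_\tau+v_{zz})=F_1+F_2$, where
\[
F_1=F_{zz}+(\Phi_z^2-\Phi_\tau)F,\qquad F_2=F_\tau-2\Phi_zF_z-\Phi_{zz}F .
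\]
At $z=1$ one has $F_z=-GF$ and $G=\Phi_{zz}=\mu+\Theta$. Integration by parts gives
\begin{align*}
\iint F_1F_2={}&\iint2\Phi_{zz}F_z^2+\Big(2G^2\Phi_{zz}-2\Phi_z\Phi_{z\tau}+\tfrac12\Phi_{\tau\tau}-\frac{3\mu}{z^4}\Big)F^2\\
&+\int_{z=1}\Big(2G^3+G^2-\mu+\tfrac12(1+5G)\Theta'\Big)F^2 .
\end{align*}
The boundary integral is nonnegative. In the first bracket, the last three terms are bounded in absolute value by $G^2\Phi_{zz}$ times $2/5$, $1/8$ and $3/\mu^2$, respectively. So this bracket is at least $G^2\Phi_{zz}$. Since $e^\Phi v_z=F_z+GF$ and $4F_1F_2\le(F_1+F_2)^2$, we obtain
\[
\iint e^{2\Phi}\Phi_{zz}v_z^2\le\iint e^{2\Phi}(v_\tau+v_{zz})^2 .
\]
Using $4c^2\le\Phi_{zz}$ to absorb the drift,
\[
\iint e^{2\Phi}\Phi_{zz}v_z^2\le4\iint e^{2\Phi}(v_\tau+v_{zz}+cv_z)^2 .
\]
On the support of $v$ we have $e^\Phi\lesssim\rho^{-\mu}$. On the middle third of $(\tau_0,\tau_1)$ we have $e^\Phi\ge e^{-M^C}$. The conclusion follows from $|v(\cdot,\tau)|_\infty^2\le\int_0^1v_z^2\,dz$.
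\end{proof}

For $g\in C_c^\infty(0,1)$, consider the adjoint problem
\begin{equation}\label{adj}
b\psi_t+L^*\psi=0\quad(t\in I),\qquad\psi_r(1,t)=0,\qquad\psi(\cdot,1/M)=g .
\end{equation}
Solve it on $(\delta,1)$ with $\psi(\delta,t)=0$, apply the maximum principle to $\psi$ and $\psi_t$, and let $\delta\to0$. This gives a solution with
\begin{equation}\label{adjb}
|\psi|_\infty\le|g|_\infty,\qquad|\psi_t|_\infty\le e^{M^C}|L^*g|_\infty .
\end{equation}
The function $\varphi=r^{2\nu}\psi$ solves $b\varphi_t+L\varphi=0$, vanishes at $r=0$, and satisfies the wall condition. So does $r^{2\nu}$. By the maximum principle, the bounded solution $\psi$ is therefore unique, it is linear in $g$, and $|\psi(\cdot,t)|_\infty$ is nondecreasing in $t$.

\begin{lemma}\label{obs}
The trace $\omega(t)=\psi(0+,t)$ exists and is smooth in the interior of $I$, and $\psi_r=O(r)$ locally uniformly there. For every $N\in\mathbb N$ and $\eta\in(0,1)$, there is $C$ such that, for $0<\eps\le e^{-M^C}$ and all $g$,
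\[
|\psi(\cdot,0)|_\infty\le\eps^{-\eta}\|\chi\omega\|_{H^{-N}(\mathbb R)}+\eps|g|_\infty .
\]
\end{lemma}

\begin{proof}
Assume $|g|_\infty=1$. We work on the support of $\chi$; on any other compact subset of the interior of $I$, the same argument applies with other constants.

Lemma \ref{time}, with time reversed, gives $|\partial_t^j\varphi|\lesssim r^s$ for all $j$. Suppose that $|\partial_t^j\varphi|\lesssim r^p$ for all $j$. Then $|L\partial_t^j\varphi|\lesssim r^p$ for all $j$. By \eqref{Lr} and comparison at fixed $t$, we can replace $p$ by any $p'\in(0,2\nu)$ with $p'\le p+2$. After finitely many steps, $p+2>2\nu$. Comparison with a multiple of $2r^{2\nu}-r^{p+2}$ then yields
\[
|\partial_t^j\psi|\lesssim1\qquad\text{for all }j.
\]
Now integrate the identity $(r^{1+2\nu}\partial_t^j\psi_r)_r=-r^{1+2\nu}\partial_t^j(b\psi_t)$ from $r=0$. The constant of integration vanishes because $\partial_t^j\psi$ is bounded. Hence
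\begin{equation}\label{volt}
|\partial_t^j\psi_r(r,t)|\le r\sup_{r'\le r}|\partial_t^j(b\psi_t)(r',t)| .
\end{equation}
This proves the first assertions, and shows that $\|\chi\omega\|_{H^j}\lesssim1$ for all $j$.

Let $0<\rho<1$, and let $A_k$ be the supremum of $|\partial_t^j\psi|$ over $j\le k$, $r\le\rho$ and $t\in J$. By \eqref{volt}, $A_k\lesssim\|\omega\|_{C^k(J)}+\rho^2A_{k+1}$. By iteration,
\[
A_1\lesssim\|\omega\|_{C^k(J)}+\rho^{2k}\qquad(k\ge1).
\]
Let $\zeta$ be a smooth function vanishing on $[0,1/2]$ and equal to $1$ on $[1,\infty)$, and put $v=\zeta(r/\rho)\psi$. Then $|bv_t+L^*v|\lesssim\rho^{-2}A_1$. Lemma \ref{carl} and the monotonicity of $|\psi(\cdot,t)|_\infty$ give $|\psi(\cdot,0)|_\infty\le e^{M^C}\rho^{-\mu-2}A_1$. We bound $\|\omega\|_{C^k(J)}$ by the $H^{k+1}$ norm of $\chi\omega$, and split the frequencies at $R\ge1$. For all $k,l\ge1$, this gives
\[
|\psi(\cdot,0)|_\infty\le e^{M^C}\rho^{-\mu-2}\big(R^{N+k+1}\|\chi\omega\|_{H^{-N}}+R^{-l}+\rho^{2k}\big).
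\]
Choose $\rho^{\mu+2}=\eps^{\eta/3}$, then $k$ with $\rho^{2k}\le\eps^2$, then $R^{N+k+1}=\eps^{-\eta/3}$, and then $l$ with $R^{-l}\le\eps^2$. The integers $k,l$ depend only on $m,N,\eta$. The result follows as soon as $2e^{M^C}\le\eps^{-\eta/3}$.
\end{proof}

\subsection{Construction of the control}

\begin{lemma}\label{step}
For every $N\ge1$, there is $C$ with the following property. Let $0<\eps\le e^{-M^C}$, $|W_0-\bar W(\cdot,0)|_\infty\le\eps$ and $W_0(0)=\bar\lambda(0)$. Then there is $h\in C_c^\infty(0,1/M)$ such that the solution $W$ with initial value $W_0$ and speed $\bar\lambda+h$ exists on $I$, and $D=W-\bar W$ satisfies
\[
\|h\|_{C^N}+|D|_\infty\le\eps^{1/2},\qquad|D(\cdot,1/M)|_\infty\le\eps^{1+s/16}.
\]
\end{lemma}

\begin{proof}
Put $\eta=s/32$ and $d=\int_{\bar W}^Wb(\xi)\,d\xi$. The initial value of $d$ does not depend on $h$. By Lemma \ref{obs},
\[
\Big|\int_0^1d(r,0)\psi(r,0)\,r\,dr\Big|\lesssim\eps^{1-\eta}\|\chi\omega\|_{H^{-N-1}}+\eps^2|g|_\infty .
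\]
Apply the Hahn--Banach theorem to the space of pairs $(\chi\omega,g)$ in $H^{-N-1}(\mathbb R)\times C[0,1]$. We obtain $f$ with $\|f\|_{H^{N+1}}\lesssim\eps^{1-\eta}$ such that $h=\chi f$ satisfies
\begin{equation}\label{hb}
\Big|\int_0^1d(r,0)\psi(r,0)\,r\,dr+2\nu\int_Ih\omega\,dt\Big|\lesssim\eps^2|g|_\infty\qquad\text{for all }g.
\end{equation}
Since $|\omega|\le|g|_\infty$, we may mollify $f$ and keep \eqref{hb}. Thus $h$ is smooth and $\|h\|_{C^N}\lesssim\eps^{1-\eta}$. By \eqref{mp} and \eqref{diff}, $|D|$ stays below $1/(2M)$, so $W$ exists on $I$. Using also Lemma \ref{hol}, we get
\begin{equation}\label{Db}
|D|_\infty+\|d(\cdot,1/M)\|_{C^s}\le e^{M^C}\eps^{1-\eta}.
\end{equation}

We have $d_t=LD$ and
\[
r\,(\psi LD-DL^*\psi)=\big(rD_r\psi-rD\psi_r-2\nu D\psi\big)_r .
\]
The expression differentiated on the right vanishes at $r=1$. By \eqref{sch} and Lemma \ref{obs}, it tends to $-2\nu h\omega$ as $r\to0$. Therefore
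\[
\frac d{dt}\int_0^1d\,\psi\,r\,dr=2\nu h\omega+\int_0^1(d-bD)\psi_t\,r\,dr .
\]
Since $|d-bD|\lesssim D^2$, relations \eqref{adjb}, \eqref{hb} and \eqref{Db} give
\[
\Big|\int_0^1d(r,1/M)g(r)\,r\,dr\Big|\le e^{M^C}\eps^{2-2\eta}\big(|g|_\infty+|L^*g|_\infty\big).
\]
Let $r_0\in[0,1]$ and $\delta=\eps^{1/8}$. Take a bump function $g\ge0$ of width $\delta$, supported in $[\delta,1)$ within distance $3\delta$ of $r_0$, with $\int g\,r\,dr=1$. Then $|g|_\infty+|L^*g|_\infty\le C\delta^{-4}$. Using \eqref{Db} again,
\[
|D(r_0,1/M)|\lesssim|d(r_0,1/M)|\le e^{M^C}\big(\delta^s\eps^{1-\eta}+\delta^{-4}\eps^{2-2\eta}\big)\le2e^{M^C}\eps^{1+3s/32}.
\]
The spare factor $\eps^{s/32}$ absorbs the constants.
\end{proof}

\begin{lemma}\label{radius}
There is $C_*$, depending only on $m$ and $(C_j)$, with the following property. If $W_0(0)=\bar\lambda(0)$ and
\[
|W_0-\bar W(\cdot,0)|_\infty\le\exp(-M^{C_*}),
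\]
then there is $h\in C_c^\infty(0,1/M)$ such that $\bar\lambda+h>0$, and the solution with initial value $W_0$ and speed $\bar\lambda+h$ equals $\bar W$ at time $1/M$.
\end{lemma}

\begin{proof}
For $j\ge0$, put
\[
M_j=(j+2)^2M,\qquad t_j=\sum_{i<j}M_i^{-1},\qquad\eps_j=\exp\big(-M^{C_*}(1+s/16)^j\big).
\]
Then $t_j\uparrow t_\infty<1/M$, and \eqref{reg} holds around $t_j$ with $M_j$ in place of $M$. We apply Lemma \ref{step} successively on $[t_j,t_{j+1}]$, with $\eps=\eps_j$ and $N=N_j$. For large $C_*$, its smallness condition holds for $N=1$ and all $j$, and $\eps_0^{1/2}<1/(2M)$. For any fixed $N$, the condition holds for all large $j$. So we can take $N_j\to\infty$.

The sum $h$ of the resulting controls is then smooth, and it vanishes for $t\ge t_\infty$. The solution stays between $1/(2M)$ and $2M$, so it continues beyond $t_\infty$. It equals $\bar W$ at $t_\infty$, and afterwards by uniqueness.
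\end{proof}

\begin{theorem}\label{local}
Let $0<m<1$, and let $\bar u$ be the solution given by any state and any admissible path on $[0,T)$. For every $T'\in(0,T)$, each state $u_0$ in some neighborhood of $\bar u(\cdot,0)$ has an admissible path for which \eqref{cc} holds.
\end{theorem}

\begin{proof}
On $[0,T'/2]$, use the speed $\bar\lambda+(\lambda_0-\bar\lambda(0))\zeta$, where $\zeta$ is smooth, $\zeta(0)=1$, and $\zeta=0$ near $T'/2$. By Lemma \ref{wp}(c), $W(\cdot,T'/2)\to\bar W(\cdot,T'/2)$ as $u_0\to\bar u(\cdot,0)$. Condition \eqref{reg} holds around the time $T'/2$, for some $M>2/T'$ and some $(C_j)$. Hence Lemma \ref{radius} applies. Once $W=\bar W$, formula \eqref{inv} gives both $\theta=\bar\theta$ and $u=\bar u$.
\end{proof}

\section{Global controllability}

From now on, (h1) and (h2) are assumed, and $\sigma=T-t$. A solution on $[0,T)$ \emph{follows} $\bar\theta$ if its path equals $\bar\theta$ near $T$. Since $\bar\theta\to0$, every state has an admissible path with this property. A solution is \emph{special} if, for small $t$, it coincides with a solution from Example A. Its path is arbitrary afterwards.

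\subsection{Solutions with a common path}

\begin{lemma}\label{conc}
The pressure $Q$ of a special solution satisfies $Q_t\le0$ and
\[
Q(0,t)\big(1-|x|/\theta(t)\big)^2\le Q(x,t)\le Q(0,t).
\]
\end{lemma}

\begin{proof}
The function $f=\sqrt Q$ solves $f_t=f^2f_{xx}+(1-2\gamma)ff_x^2$. Hence $g=f_{xx}$ solves
\[
g_t=(f^2g)_{xx}+(1-2\gamma)\big(3f_x^2g+2(ff_xg)_x\big),
\]
which we regard as a linear homogeneous parabolic equation for $g$. The function $Q_t$ also solves such an equation. Both functions are nonpositive for small $t$. By Lemma \ref{wp}(b), both $Q_t=QQ_{xx}-\gamma Q_x^2$ and $4Q^{3/2}g=2QQ_{xx}-Q_x^2$ are negative near $|x|=\theta(t)$. So both remain nonpositive. Thus $f$ is even and concave, which gives the bounds.
\end{proof}

Let $u$ be a solution and $U$ a special solution, with pressures $P$ and $Q$. On a time interval where their paths agree, $E=u^m-U^m$ satisfies
\begin{equation}\label{E}
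\mathcal LE:=E_t-PE_{xx}+kE=0,\qquad k=-U_t\,\frac{P-Q}{u^m-U^m}\ge0 .
\end{equation}
Here the quotient is extended by continuity. The sign of $k$ comes from $U_t\ge0$ and from the fact that the pressure is a decreasing function of the density. Moreover, $\mathcal Lu^m=ku^m\ge0$. By adding $\delta u^m$ and letting $\delta\to0$, we see that the maximum principle for $\mathcal L$ needs no boundary condition at the singularity, for supersolutions whose negative part is $o(u^m)$ there.

\begin{lemma}\label{bdd}
If $u$ and the special solution $U$ have the same path on $[t_1,T)$, and $t_1<t_2<T$, then $u^m-U^m$ is bounded for $t\in[t_2,T)$.
\end{lemma}

\begin{proof}
Fix $t_0\in(t_1,t_2)$ and put $j=\nu-s/2\in(0,\nu)$. Since $u^m=(P/m)^{-\nu}$, Lemma \ref{wp}(b) gives $|E|\le C(\theta-x)^{-j}$ for $x\ge0$ and $t\in[t_0,t_2]$. Let $\xi=\theta(t)+a(t-t_0)-x$, where $a>0$. Then
\[
\mathcal L\xi^{-j}\ge j\xi^{-j-1}\Big(\lambda-a-(j+1)\frac P{\theta-x}\Big).
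\]
Since $j+1<\gamma$, this is positive in a thin strip along the singularity, if $a$ is small. Comparison in the strip gives $|E|\le C\xi^{-j}$. So $E$ is bounded at time $t_2$. From then on $|E(\cdot,t)|_\infty$ is nonincreasing, because $k\ge0$.
\end{proof}

We now fix a special solution $U$ that follows $\bar\theta$. We denote its pressure by $Q$, and put
\[
q(t)=Q(0,t),\qquad\kappa(t)=\frac{q(t)\,\sigma}{\bar\theta(t)^2}.
\]
The number $\kappa$ compares diffusion with the motion of the singularity.

\begin{lemma}\label{two}
There are $c,K>0$ such that, for $t$ near $T$,
\[
c\,q(t-\sigma)\Big(1-\frac{x^2}{\bar\theta^2}\Big)\le Q(x,t)\le K\,\frac{\bar\theta^2-x^2}\sigma .
\]
In particular, $\kappa\le K$ and $q(t)\le q(t-\sigma)\le q(t)/c$.
\end{lemma}

\begin{proof}
Take $R=\bar\theta$ and $a=K\bar\theta^2/\sigma$ in \eqref{par}. By (h2), both coefficients are positive for large $K$. For large $K$, this parabola also lies above $Q$ at a fixed time, and its slope at the singularity exceeds $|\bar\theta'|/\gamma$ in absolute value. Lemma \ref{wp}(b) and Theorem \ref{comp} give the upper bound.

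For the lower bound, rescale by \eqref{scal} so that the given time is $0$ and $T=\bar\theta(0)=1$. By (h1), $\bar\theta(t)\ge1-\beta_0t/2$ on $[-1,0]$. By (h2) and the upper bound, $q(-1)\le C$. Take $R=1-\beta_0t/4$ and $a=c\,q(-1)e^{-t}$. For small $c$, the parabola is a subsolution, and by Lemma \ref{conc} it lies below $Q$ at $t=-1$. Theorem \ref{comp} completes the proof.
\end{proof}

\subsection{The integral test}

\begin{lemma}\label{pet}
One has $q(t)\to0$ as $t\to T$ if and only if \eqref{test} holds. In that case,
\begin{equation}\label{lil}
\limsup_{t\to T}\ \kappa(t)\log\log(1/\sigma)>0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $B$ be a standard Brownian motion, and let $\theta_n=\bar\theta(T-2^{-n})$ for large $n$. By (h2), $\theta_{n+1}\le\theta_n\le C\theta_{n+1}$. So \eqref{test} means that $\sum_n\exp(-A2^n\theta_n^2)=\infty$ for all $A$. If this holds, the Borel--Cantelli lemma for the independent increments $B_{2^{-n}}-B_{2^{-n-1}}$ gives, almost surely,
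\begin{equation}\label{io}
\limsup_{\tau\to0}|B_\tau|/\bar\theta(T-\tau)=\infty .
\end{equation}
If it fails, the probabilities of the events $\{\max_{\tau\le2^{-n}}|B_\tau|>K\theta_n\}$ are summable for large $K$. Then the upper limit in \eqref{io} is almost surely finite.

For $a>0$ and $t_1<T$, let $X=\sqrt{2a}\,B$. By It\^o's formula, the process $Y_\tau=U^m(X_\tau,t_1-\tau)$ has drift $(a-Q)U_t$, and we recall that $U_t\ge0$.

Assume \eqref{test}, and suppose that $q\downarrow q_\infty>0$. Take $a=q_\infty/2$ and fix $t_0$ near $T$. Stop the process when $Q(X_\tau,t_1-\tau)=a$ or when $\tau=t_1-t_0$. The stopped process is a bounded supermartingale. By \eqref{io}, almost surely $|X_\tau|>\bar\theta(T-\tau)$ for some $\tau\in(0,T-t_0)$. Hence the probability of stopping at the level $a$ tends to $1$ as $t_1\to T$. In the limit we get $q_\infty^{-\nu}\ge(q_\infty/2)^{-\nu}$, a contradiction. Thus $q\to0$.

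Now assume that $q\to0$. We claim that there is no positive increasing function $h$, defined for small $\tau>0$, such that
\begin{equation}\label{noh}
|B_\tau|=O(h(\tau))\ \text{ a.s. as }\tau\to0,\qquad\sqrt{q(t)}\,h(\sigma)=o(\bar\theta(t))\ \text{ as }t\to T.
\end{equation}
Suppose that $h$ exists. Given $t_0$, define $t_1$ by $q(t_1)=q(t_0)/2$, and take $a=q(t_0)$. Fix $\eta\in(0,1)$, and stop when $|X_\tau|=\eta\bar\theta(t_1-\tau)$ or when $\tau=t_1-t_0$. The stopped process $Y$ is now a bounded submartingale. Let $p$ be the probability of stopping in the first way. As $t_0\to T$,
\[
\frac{|X_\tau|}{\bar\theta(t_1-\tau)}\le\frac{2\sqrt{q(t_1-\tau)}\,|B_\tau|}{\bar\theta(t_1-\tau)}\le o(1)\,\frac{|B_\tau|}{h(\tau)},
\]
uniformly in $\tau\le t_1-t_0$. So $p\to0$. By Lemma \ref{conc},
\[
U^m(0,t_1)\le(1-\eta)^{-2\nu}\big(U^m(0,t_0)+p\,U^m(0,t_1)\big).
\]
In the limit, $1\le(1-\eta)^{-2\nu}2^{-\nu}$, which is false for small $\eta$. This proves the claim.

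If \eqref{test} failed, $h(\tau)=\bar\theta(T-\tau)$ would satisfy \eqref{noh}. If \eqref{lil} failed, $h(\tau)=\sqrt{\tau\log\log(1/\tau)}$ would satisfy it, by the law of the iterated logarithm.
\end{proof}

\subsection{Lower and upper controls}

In this subsection we assume that $q\to0$. By Lemmas \ref{conc} and \ref{bdd}, every solution that follows $\bar\theta$, including $\bar u$, then satisfies
\begin{equation}\label{ratio}
|u/U-1|_\infty=O(q^\nu)\to0\qquad(t\to T).
\end{equation}
The next lemma says how close to $\bar u$ one has to come.

\begin{lemma}\label{crit}
There is $C$ such that the following holds for all $t$ near $T$. If the path of $u$ equals $\bar\theta$ near the time $t$, and
\[
|u(\cdot,t)/\bar u(\cdot,t)-1|_\infty\le\exp\big(-(2+1/\kappa(t))^C\big),
\]
then the path can be modified after time $t$ so that \eqref{cc} holds for some $T'<T$.
\end{lemma}

\begin{proof}
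Rescale so that $t=0$ and $T=\bar\theta(0)=1$. Then $q(0)=\kappa$. On $[-1/2,1/2]$, the functions $\bar\theta$, $1/\bar\theta$ and all derivatives of $\bar\theta$ have bounds independent of the chosen time. By \eqref{ratio} and Lemma \ref{two}, $c\kappa(\bar\theta-x)\le\bar P\le C(\bar\theta-x)$ there, for $x\ge0$. Apply \eqref{mass} to the rescaled solutions. We find $c\kappa^\gamma\le\bar W\le C\kappa^{-\nu}$. So \eqref{reg} holds with a fixed sequence $(C_j)$, and with $M$ equal to a fixed power of $2+1/\kappa$.

Let $|u/\bar u-1|\le\delta$ at time $0$, with $\delta$ small. At the same point $x$, the values of $r$ for $u$ and $\bar u$ have ratio $1+O(\delta)$, and so do the values of $W$. Since $|r\bar W_r|\lesssim1$, we get $|W(\cdot,0)-\bar W(\cdot,0)|_\infty\lesssim\delta$. The conclusion follows from Lemma \ref{radius}.
\end{proof}

If $\kappa\to0$, the rate in \eqref{ratio} may be too slow for Lemma \ref{crit}. One scalar condition then gives a much better rate.

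\begin{lemma}\label{decay}
Assume that $\kappa\to0$, and let $t_2<T$ and $K>0$ be given. There are $c,C>0$ with the following property. Let $u$ be a solution and $\tilde U$ a special solution. Suppose that on $[t_2,T)$ the paths of $u$, $\tilde U$ and $U$ equal $\bar\theta$, and that $|u^m-U^m|\le K$ and $|\tilde U^m-U^m|\le K$ there. If $u(0,t)=\tilde U(0,t)$ at some time $t\ge t_2$, then
\[
|u^m(\cdot,t)-\tilde U^m(\cdot,t)|_\infty\le C\sigma^c\big(1+1/\kappa(t)\big).
\]
\end{lemma}

\begin{proof}
Let $E=u^m-\tilde U^m$, which solves \eqref{E} with $\tilde U$ in place of $U$. Define
\[
p(t)=|E(0,t)|,\qquad n(t)=\sup_x\frac{|E(x,t)-E(0,t)|}{1+x^2/(q\sigma)} .
\]
Fix $\delta\in(0,1/2]$. Let $p,n$ be the values at a time $t_0$, and let $p',n'$ be the values at the time $T-\delta(T-t_0)$. We claim that, for $t_0\ge t_*(\delta,K,t_2)$,
\begin{equation}\label{cone}
n'\le C_0\delta^{1/4}(p+n),\qquad p'\ge c_0p-5n,
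\end{equation}
where $0<c_0\le1\le C_0$ do not depend on $\delta$.

To prove this, rescale so that $t_0=0$ and $T=q(0)=1$. We take $t_*$ so close to $T$ that $P/Q$ and $\tilde Q/Q$ lie in $[1/2,2]$ for $t\ge-1$, and that
\[
\bar\theta(1-\delta)\ge\delta^{K_1}\kappa(0)^{-1/2}\ge10 .
\]
By Lemma \ref{conc}, $Q\ge1/4$ for $|x|\le5$ and $-1\le t\le0$. The parabola with $R=5-t$ and $a=ce^{-t}$, $c$ small, is a subsolution. Also, $Q\le q(-1)\le C$ by Lemma \ref{two}. Thus $P$ and $\tilde Q$ lie between two positive constants on $[-3,3]\times[-1,1-\delta]$. Theorem \ref{int} then gives $|\tilde Q_t|\le C$, and hence $0\le k\le C$, on $[-2,2]\times[0,1-\delta]$. None of these constants depends on $\delta$.

Since $P\le2$ for $t\ge0$, the function $H=1+x^2+4t$ satisfies $\mathcal LH\ge0$. So $|E|\le(p+n)H$. Using Theorem \ref{int} for $|x|\le1$, we obtain for all $x$
\[
|E(x,1-\delta)-E(0,1-\delta)|\le C(p+n)\big(|x|^{1/2}+x^2\big)\le C_0\delta^{1/4}(p+n)(1+x^2/\delta).
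\]
As $q\le1$ for $t\ge0$, this is the first inequality in \eqref{cone}. For the second, we may assume $E(0,0)=p$, replacing $E$ by $-E$ if necessary. The supersolution $E+nH$ is at least $p$ at $t=0$, so it stays nonnegative. On $|x|\le\pi/2$, it therefore dominates the subsolution $pe^{-Ct}\cos x$. Evaluating at $(0,1-\delta)$ proves the claim.

Now fix $\delta$ by $C_0\delta^{1/4}=c_0^2/50$. If $c_0p>10n$, then $p'\ge c_0p/2$ and $n'\le c_0^2p/25$, so that $c_0p'>10n'$. If $c_0p\le10n$, then $n'\le n/2$. Consider those times $T-\delta^{-j}\sigma$, $j\ge0$, which lie in $[t_*,T)$. At the latest of them, which is $t$, we have $p=0$. So the first alternative occurs at none of them, and $n$ is at least halved at each step. Since always $n\le4K$, we get $n(t)\le C\sigma^c$. Finally, $|E(\cdot,t)|_\infty\le n(t)(1+1/\kappa(t))$.
\end{proof}

\begin{lemma}\label{lu}
Let $u_0$ be a state, with an admissible path prescribed for small $t$. There are admissible paths $\theta^-$ and $\theta^+$, equal to the prescribed one near $0$ and to $\bar\theta$ near $T$, whose solutions satisfy $P^-\le\bar P\le P^+$ near $T$.
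\end{lemma}

\begin{proof}
Extend an initial piece of the given path to $[0,2T)$. For some $c>0$, its pressure is defined and at least $c$ on $[0,c]\times[0,T]$. By \eqref{ratio}, there is $t_1<T$ with $\bar\theta(t_1)<c$ and $|\bar P(\cdot,t_1)|_\infty<c$. After $t_1$, let the path stay above $\bar\theta$ and join it before $T$. By Lemma \ref{wp}(d), this gives $\theta^+$.

For $\theta^-$, choose the path so that $\theta^-(T/4)<\delta$. Compare with the parabola having $R=\delta$, $a'=-2a^2/\delta^2$ and $a(T/4)$ large. We get $P^-(\cdot,T/2)\le2\delta^2/T$. For small $\delta$, it follows that $\theta^-<\bar\theta$ and $P^-\le\bar P$ at time $T/2$. Since $\bar\theta\to0$, the path can then move slowly, staying below $\bar\theta$, and join it before $T$. Lemma \ref{wp}(d) applies again.
\end{proof}

\subsection{The main result}

\begin{theorem}\label{main}
Let $0<m<1$ and $T>0$. Let $\bar u$ be the solution given by a state and an admissible path $\bar\theta$ satisfying \emph{(h1)} and \emph{(h2)}. The following statements are equivalent.
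\begin{itemize}
\item[(i)] For every state $u_0$, there are an admissible path and a time $T'<T$ such that \eqref{cc} holds.
\item[(ii)] $\bar u(0,t)\to\infty$ as $t\to T$.
\item[(iii)] The path $\bar\theta$ satisfies the integral test \eqref{test}.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{bdd}, (ii) is equivalent to $q\to0$. By Lemma \ref{pet}, this is equivalent to (iii).

Comparison with constants shows that $u\ge\min u_0$ for every admissible path. Since $\min u_0$ can be arbitrarily large, (i) implies (ii).

Assume (ii), and let $u_0$ be a state. If $\limsup_{t\to T}\kappa>0$, take any solution that starts from $u_0$ and follows $\bar\theta$. By \eqref{ratio}, it satisfies the hypothesis of Lemma \ref{crit} at some time near $T$, and we are done.

It remains to treat the case $\kappa\to0$. Let $\theta^\pm$ be given by Lemma \ref{lu}. For $\alpha\in[0,1]$, let $u_\alpha$ be the solution with initial state $u_0$ and path $(1-\alpha)\theta^-+\alpha\theta^+$. Apply the same construction to the initial state and path of Example A. This gives a family $U_\alpha$ of special solutions. All these solutions have the path $\bar\theta$ on a common interval $[t_1,T)$. We may assume that $U$ does too, and we fix $t_2\in(t_1,T)$.

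By Lemma \ref{wp}(c) and the compactness of $[0,1]$, the corresponding functions $W$ and $1/W$ are bounded on compact subintervals of $(0,T)$, uniformly in $\alpha$. Hence the constants in Lemma \ref{wp}(b), and so the bound in Lemma \ref{bdd}, are uniform in $\alpha$. Thus there is $K$ such that
\[
|u_\alpha^m-U^m|,\quad|U_\alpha^m-U^m|,\quad|\bar u^m-U^m|\ \le K\qquad\text{for }t\in[t_2,T),\ \alpha\in[0,1].
\]

By \eqref{lil}, there are times $t$ arbitrarily close to $T$ with $1/\kappa(t)\le C\log\log(1/\sigma)$. Take such a time. The function $\alpha\mapsto u_\alpha(0,t)$ is continuous. It is at least $\bar u(0,t)$ at $\alpha=0$, and at most $\bar u(0,t)$ at $\alpha=1$. The same is true of $U_\alpha(0,t)$. By the intermediate value theorem, there are $\alpha$ and $\alpha'$ with
\[
u_\alpha(0,t)=U_{\alpha'}(0,t)=\bar u(0,t).
\]
Apply Lemma \ref{decay} to the pairs $(u_\alpha,U_{\alpha'})$ and $(\bar u,U_{\alpha'})$. Since $\bar u\ge1$ near $T$, we obtain
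\[
|u_\alpha(\cdot,t)/\bar u(\cdot,t)-1|_\infty\le C\sigma^c\log\log(1/\sigma).
\]
The threshold in Lemma \ref{crit} is at least $\exp\big(-C(\log\log(1/\sigma))^C\big)$, which is larger when $\sigma$ is small. That lemma now gives \eqref{cc}.
\end{proof}

\begin{examB}
Let $\bar\theta=\ell\,(T-t)^\beta$ near $T$, with $\ell,\beta>0$. Conditions (h1) and (h2) hold, and the target can be reached from every state if and only if $\beta\ge1/2$, whatever the value of $\ell$. Since $1/(1+m)>1/2$, every state can be steered exactly onto every solution of Example A, however small $T$ is.

The test also decides finer cases. If
\[
\bar\theta(t)=\sqrt{T-t}\,\Big(\log\log\frac1{T-t}\Big)^\beta\qquad\text{near }T,
\]
then \eqref{test} becomes $\int^\infty\exp\big(-A(\log\tau)^{2\beta}\big)\,d\tau=\infty$ for all $A>0$. This holds if and only if $\beta<1/2$.
\end{examB}

\section{Conclusions}

For the fast diffusion equation on an interval with an insulated end, the position of the singularity controls the entire density. Locally, this holds around every trajectory. Globally, under (h1) and (h2), the only obstruction to reaching a target from all states is that the minimum of the density cannot decrease, and the test \eqref{test} detects this obstruction from the path alone. The scalar method of lower and upper solutions plays a definite role in the proof: it removes the one slowly decaying component of the error, after which the local theorem applies.

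Our results do not cover the half-line problem of \cite{FTY}, nonsmooth paths, or singular hypersurfaces in higher dimensions. We also do not know whether Theorem \ref{main} remains true without (h1) and (h2).

\end{document}
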